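\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a short proof of the excess risk bound\\ for regularized Wasserstein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the estimation of mixture proportions by minimizing the value returned by finitely many Sinkhorn iterations. Bigot, Freulon, Hejblum and Leclaire bounded the excess risk of this estimator using the duality theory of entropic transport and, through an earlier result, Bronshtein's theorem on the metric entropy of convex functions. We give a short proof, in every dimension, that assumes neither. The parallelogram identity shows that a Kantorovich potential is determined, up to an error of order $m^{-2}$, by integers placed on a grid of mesh $1/m$. These are counted by counting increasing sequences. The Sinkhorn output is compared directly with the un-regularized cost, so the regularized problem never enters the argument. The only results quoted are Kantorovich duality, Hoeffding's lemma and Pinsker's inequality. The dependence on the number $K$ of components improves from $K$ to $\sqrt{\log(K+1)}$.
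\end{abstract}

\section{Introduction}

A Wasserstein estimator selects, within a model, the distribution closest to the data for an optimal transport (OT) cost \cite{bernton}. In practice this cost is often replaced by the output of the Sinkhorn algorithm \cite{cuturi}, which depends on a regularization parameter $\lambda$ and a number of iterations $\ell$. The main theorem of Bigot, Freulon, Hejblum and Leclaire \cite[Theorem 3.1]{bfhl} measures the statistical price of this replacement for mixture models. Our purpose is to prove that theorem from textbook facts alone.

\subsection{Estimating mixture proportions with the Sinkhorn algorithm}

Let $\mu_1,\dots,\mu_K$ and $\nu$ be probability measures on the closed ball $B(0,R)\subset\mathbb{R}^d$, each observed through at least $n$ samples. For $\theta$ in the probability simplex $\Sigma_K$, put $\mu_\theta=\sum_{k=1}^K\theta_k\mu_k$. The target $\theta^*$ minimizes the quadratic OT cost $W_0(\mu_\theta,\nu)$, and the estimator $\hat\theta_\lambda^{(\ell)}$ minimizes the Sinkhorn approximation of its empirical version. The bound of \cite{bfhl} is
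\begin{equation}\label{eq:original}
\E\big[W_0(\mu_{\hat\theta_\lambda^{(\ell)}},\nu)-W_0(\mu_{\theta^*},\nu)\big]
\le C_{K,d,R}\Big(\mathcal{E}(n,d)+\lambda\log\frac{1}{\sqrt d\,\lambda}+\frac1{\lambda\ell}\Big),
\end{equation}
where
\[
\mathcal{E}(n,d)=
\begin{cases}
R^2n^{-1/2}&\text{if } d<4,\\
R^2n^{-1/2}\log n&\text{if } d=4,\\
R^2n^{-2/d}&\text{if } d>4.
\end{cases}
\]
The middle term of \eqref{eq:original} is negative for $\lambda>d^{-1/2}$, so the inequality has to be read for small $\lambda$. Theorem~\ref{thm:main} below holds for all $\lambda>0$ and implies it (Remark~\ref{rem:range}).

\subsection{Related works}

The proof in \cite{bfhl} passes through the entropy regularized cost $W_\lambda$. It introduces a second dual problem for $W_\lambda$ and shows that its optimal potentials are concave and Lipschitz. It then calls on three outside results. The first is an empirical process bound of Chizat et al.\ \cite{chizat}, which combines symmetrization, Dudley's entropy integral and Bronshtein's theorem \cite{bronshtein}. The second is the estimate of $W_\lambda-W_0$ by Genevay et al.\ \cite{genevay}, obtained from a block approximation of an optimal plan. The third is the rate at which the Sinkhorn values approach $W_\lambda$ \cite{dvurechensky,chizat}. Groppe and Hundrieser \cite{groppe} later bounded the sampling error of $W_\lambda$ for more general costs, again through entropic duality and covering numbers.

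The work closest to our treatment of the potentials is that of Wang \cite{wang} on convex regression. It uses Moreau envelopes on a fixed grid to bound Gaussian sums over convex Lipschitz functions, for designs with a bounded density. We also evaluate such an envelope on a grid, but we count its roundings, which requires no density. Further attributions are given in Section~\ref{sec:comparison}.

\subsection{Organization of the paper}

Section~\ref{sec:background} fixes the definitions and proves the rounding lemma on which the rate $\mathcal{E}(n,d)$ rests. The risk bound is stated in Section~\ref{sec:rates}. Section~\ref{sec:comparison} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Background on optimal transport and rounding of the potentials}\label{sec:background}

\subsection{The OT problem and the Sinkhorn iterations}

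\paragraph{Notations.}
We write $c(x,y)=\|x-y\|^2$, and $\lesssim$ hides a factor depending only on $d$. Dividing all points by $R$ and $\lambda$ by $R^2$ divides every cost and potential below by $R^2$ and leaves the estimator unchanged. \emph{We therefore take $R=1$ in all lemmas and propositions}, and write $B=B(0,1)$. The letters $\alpha,\beta$ denote probability measures on $B$, and $W_0(\alpha,\beta)$ is the minimum of $\int c\,d\pi$ over their couplings $\pi$.

\begin{thm}[Kantorovich duality, {\cite[Chapter 1]{santambrogio}}]
The cost $W_0(\alpha,\beta)$ is the maximum of $\int u\,d\alpha+\int v\,d\beta$ over continuous functions $u,v$ on $B$ such that $u(x)+v(y)\le c(x,y)$ for all $x,y\in B$.
\end{thm}

In an optimal pair we may shift $(u,v)$ by opposite constants so that $\max v=0$, and then replace $u$ by the largest admissible function. Thus $u$ can be taken in the class
\[
\U=\Big\{x\mapsto\min_{y\in B}\{c(x,y)-v(y)\}\ :\ v\in C(B),\ \max v=0\Big\}\subset C(B).
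\]
Every $u\in\U$ satisfies $0\le u\le4$. We set $\|\alpha-\alpha'\|_\U=\sup_{u\in\U}|\int u\,d(\alpha-\alpha')|$. As $C(B)$ is separable, this supremum may be restricted to a fixed countable set, which settles measurability.

\begin{deff}[Sinkhorn output]
Let $\lambda>0$ and $\psi_0=0$. For $\ell\ge1$ and $x,y\in B$, define
\[
\varphi_\ell(x)=-\lambda\log\int e^{(\psi_{\ell-1}(y)-c(x,y))/\lambda}\,d\beta(y),\qquad
\psi_\ell(y)=-\lambda\log\int e^{(\varphi_\ell(x)-c(x,y))/\lambda}\,d\alpha(x),
\]
and $W_\lambda^{(\ell)}(\alpha,\beta)=\int\varphi_\ell\,d\alpha+\int\psi_\ell\,d\beta$. For discrete measures this is the quantity used in \cite{bfhl}.
\end{deff}

We quote two more facts, both found in \cite{blm}. \emph{Hoeffding's lemma} states that $\E e^{s(X-\E X)}\le e^{s^2b^2/2}$ for all real $s$ when $|X|\le b$. \emph{Pinsker's inequality} states that $-\int\log r\,d\alpha\ge\frac12\|r-1\|_{L^1(\alpha)}^2$ when $r>0$ and $\int r\,d\alpha=1$.

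\subsection{Rounding the potentials on a grid}

We use the parallelogram identity in the form
\begin{equation}\label{eq:parallelogram}
2\|x-z\|^2+2\|z-y\|^2=\|x-y\|^2+\|x+y-2z\|^2 .
\end{equation}
It says that going from $x$ to $y$ through a grid point $z$ near their midpoint adds a cost that is only quadratic in the mesh.

\begin{lem}\label{lem:rounding}
There is a constant $C_d$ with the following property. For every integer $m\ge1$, each $u\in\U$ has an approximation $u^{[m]}$ with $\|u-u^{[m]}\|_\infty\le d/m^2$, and at most $\exp(C_dm^d)$ different functions $u^{[m]}$ occur.
\end{lem}

\begin{proof}
For each $u\in\U$ fix a function $v$ that defines it. On the grid $G=\frac1m\{-m,\dots,m\}^d$, put
\[
g(z)=\min_{y\in B}\{2\|z-y\|^2-v(y)\}\in[0,8d].
\]
By \eqref{eq:parallelogram}, for $x\in B$,
\[
\min_{z\in G}\{2\|x-z\|^2+g(z)\}
=\min_{y\in B}\Big\{c(x,y)-v(y)+\min_{z\in G}\|x+y-2z\|^2\Big\}.
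\]
Some $z\in G$ is within $1/(2m)$ of $(x+y)/2$ in each coordinate, so the right-hand side lies between $u(x)$ and $u(x)+d/m^2$. Define $u^{[m]}(x)$ as the left-hand side with $g$ replaced by $\lfloor m^2g\rfloor/m^2$. This lowers it by at most $1/m^2$, hence $\|u-u^{[m]}\|_\infty\le d/m^2$.

We count the integer arrays $\lfloor m^2g\rfloor$ one row at a time. Fix $z_2,\dots,z_d$ and let $\gamma(t)=m^2g(t/m,z_2,\dots,z_d)$ for $t=-m,\dots,m$. This is a minimum of parabolas $2(t-my_1)^2+\text{const}$. Each of them is $8m$-Lipschitz on $[-m,m]$ and has second difference $4$. Therefore
\[
|\gamma(t+1)-\gamma(t)|\le8m,\qquad \gamma(t+1)-2\gamma(t)+\gamma(t-1)\le4,
\]
where the second bound uses the parabola that is minimal at $t$. The integers $\delta_t=\lfloor\gamma(t+1)\rfloor-\lfloor\gamma(t)\rfloor$ then satisfy $|\delta_t|\le8m$ and $\delta_t-\delta_{t-1}<6$. So $(6t-\delta_t)_{-m\le t<m}$ is a strictly increasing sequence of integers in $[-14m,14m)$. It is determined by its set of values, for which there are at most $2^{28m}$ choices. The first entry $\lfloor\gamma(-m)\rfloor$ has at most $8dm^2+1$ values, and there are $(2m+1)^{d-1}$ rows. The number of arrays is thus at most
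\[
\big((8dm^2+1)\,2^{28m}\big)^{(2m+1)^{d-1}}\le\exp(C_dm^d).\qedhere
\]
\end{proof}

\section{Convergence rates for the expected excess risk}\label{sec:rates}

\subsection{Definition of the estimator}

It is convenient to write $\mu_0=\nu$. For $0\le k\le K$, let $\hat\mu_k$ be the empirical measure of $m_k\ge n$ independent observations from $\mu_k$. We assume $n\ge2$, since $\mathcal{E}(1,4)=0$. With $\hat\nu=\hat\mu_0$ and $\hat\mu_\theta=\sum_{k=1}^K\theta_k\hat\mu_k$, let
\[
\theta^*\in\argmin_{\theta\in\Sigma_K}W_0(\mu_\theta,\nu),\qquad
\hat\theta_\lambda^{(\ell)}\in\argmin_{\theta\in\Sigma_K}W_\lambda^{(\ell)}(\hat\mu_\theta,\hat\nu).
\]
Both objectives are continuous in $\theta$, and any measurable choice of minimizer is allowed.

\subsection{Convergence rates}

We separate the effect of sampling, measured for $W_0$ only, from the deterministic effect of replacing $W_0$ by another loss.

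\begin{lem}\label{lem:decomposition}
Let $L$ be a loss such that $-a\le L(\alpha,\beta)-W_0(\alpha,\beta)\le b$ for all $\alpha,\beta$. If $\hat\theta$ minimizes $L(\hat\mu_\theta,\hat\nu)$ over $\Sigma_K$, then
\[
0\le W_0(\mu_{\hat\theta},\nu)-W_0(\mu_{\theta^*},\nu)\le4\max_{0\le k\le K}\|\hat\mu_k-\mu_k\|_\U+a+b .
\]
\end{lem}

The next two propositions control these effects. All three statements are proved in Appendix~\ref{sec:proofs}.

\begin{prop}\label{prop:estimation}
The estimation error satisfies
\[
\E\max_{0\le k\le K}\|\hat\mu_k-\mu_k\|_\U\lesssim\sqrt{\log(K+1)}\;\mathcal{E}(n,d).
\]
\end{prop}

\begin{prop}\label{prop:sinkhorn}
For all $\alpha,\beta$, all $\lambda>0$ and all $\ell\ge1$,
\[
-\frac{32}{\lambda\ell}\le W_\lambda^{(\ell)}(\alpha,\beta)-W_0(\alpha,\beta)\le d\lambda\Big[1+\log\Big(1+\frac{8}{\sqrt d\,\lambda}\Big)\Big].
\]
\end{prop}

\begin{thm}\label{thm:main}
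Let $\mu_1,\dots,\mu_K,\nu$ be probability measures on $B(0,R)\subset\mathbb{R}^d$, each observed through at least $n\ge2$ samples. For all $\lambda>0$ and $\ell\ge1$,
\begin{align*}
\E\big[W_0(\mu_{\hat\theta_\lambda^{(\ell)}},\nu)-W_0(\mu_{\theta^*},\nu)\big]
\le{}& C'_d\sqrt{\log(K+1)}\;\mathcal{E}(n,d)\\
&+d\lambda\Big[1+\log\Big(1+\frac{8R^2}{\sqrt d\,\lambda}\Big)\Big]+\frac{32R^4}{\lambda\ell},
\end{align*}
where $C'_d$ depends only on $d$.
\end{thm}

\begin{proof}
For $R=1$, apply Lemma~\ref{lem:decomposition} to $L=W_\lambda^{(\ell)}$ with the bounds of Proposition~\ref{prop:sinkhorn}, take expectations, and use Proposition~\ref{prop:estimation}. For general $R$, replace $\lambda$ by $\lambda/R^2$ and multiply by $R^2$.
\end{proof}

Substituting the parameters gives \cite[Corollary 3.1]{bfhl}.

\begin{cor}
If $d>4$, $\lambda=n^{-2/d}$ and $\ell\ge32R^4n^{4/d}$, the expected excess risk is at most $C_{K,d,R}\,n^{-2/d}\log n$.
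\end{cor}

\begin{rem}[The form of the regularization term]\label{rem:range}
For $t=1/(\sqrt d\,\lambda)\ge1$ we have $\log(1+8R^2t)\le\log(1+8R^2)+\log t$. Theorem~\ref{thm:main} therefore gives \eqref{eq:original} whenever $\sqrt d\,\lambda\le1/2$, and $1/2$ may be replaced by any fixed number below $1$. Some restriction is necessary: for $\sqrt d\,\lambda>1$ and large $n,\ell$, the right-hand side of \eqref{eq:original} is negative. The explicit term that arises in the proof of \cite{bfhl} is $4d\lambda\log(8e^2R^2t)$. Ours is at most a quarter of it as soon as $8R^2t\ge1$.
\end{rem}

\section{Relation to earlier proofs}\label{sec:comparison}

The argument departs from that of \cite{bfhl} in two places.

First, the cost $W_\lambda$ is absent. We need no entropic duality, no existence or regularity of optimal entropic potentials, no second dual problem and no block approximation. Both sides of Proposition~\ref{prop:sinkhorn} come from integrating the single function $\varphi_\ell(x)+\psi_\ell(y)-c(x,y)$, once against an optimal plan for $W_0$ and once against the current Sinkhorn plan.

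Second, the geometric input behind $\mathcal{E}(n,d)$ is reduced to the two paragraphs proving Lemma~\ref{lem:rounding}. That lemma contains the upper bound in Bronshtein's theorem, which \cite{bfhl,chizat} take as given. Indeed, if $f$ is convex and $1$-Lipschitz on $\mathbb{R}^d$, then the restriction of $\|x\|^2-2f(x)$ to $B$ belongs to $\U$ up to an additive constant.

\begin{rem}[Sources of the rounding argument]
Parametrizing quadratic transport by $x+y$ goes back to Minty \cite{minty}, and Eckstein and Nutz \cite{eckstein} use it to quantize optimal plans. Transport through finitely many intermediate points is studied by Forrow et al.\ \cite{forrow}. The function $g$ is a Moreau envelope, as in \cite{wang}. Transferring a covering through a $c$-transform is the idea behind \cite{hundrieser}. Monotonicity along the rows of a grid is used by Ancona, Cannarsa and Nguyen \cite{ancona} to bound the $W^{1,1}$ entropy of semiconcave functions.
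\end{rem}

\begin{rem}[Steps adapted from earlier work]
The stability inequality \eqref{eq:stability} is standard. Paying for regularization on the empirical measures is done for cost estimation in \cite[Proposition 3]{chizat}. The dyadic sum in Section~\ref{sec:estimation} is the elementary form of chaining \cite{dudley}. The upper bound in Proposition~\ref{prop:sinkhorn} applies to the iterates a density estimate that Stromme \cite{stromme} uses for the optimal entropic plan. The lower bound follows the descent argument of Dvurechensky, Gasnikov and Kroshnin \cite{dvurechensky}, which builds on \cite{altschuler}, with Kantorovich potentials in place of the entropic optimizer.
\end{rem}

\section{Conclusion and discussion}\label{sec:conclusion}

The excess risk bound of \cite{bfhl} follows from a count of increasing integer sequences and a direct comparison between the Sinkhorn output and $W_0$. By Lemma~\ref{lem:decomposition}, any other solver whose value is uniformly close to $W_0$ inherits the same estimation term. We have not tried to sharpen the factor $\log n$ in dimension four, where \cite{wang} obtains $\sqrt{\log n}$ for convex regression with a bounded design density.

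\appendix

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Decomposition of the excess risk}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
An optimal pair $(u,v)$ for $(\alpha,\beta)$, with $u\in\U$, is admissible for $(\alpha',\beta)$. Hence $W_0(\alpha,\beta)-W_0(\alpha',\beta)\le\int u\,d(\alpha-\alpha')$. By symmetry,
\begin{equation}\label{eq:stability}
|W_0(\alpha,\beta)-W_0(\alpha',\beta')|\le\|\alpha-\alpha'\|_\U+\|\beta-\beta'\|_\U .
\end{equation}
Let $\varepsilon=\max_{0\le k\le K}\|\hat\mu_k-\mu_k\|_\U$. The triangle inequality gives $\|\hat\mu_\theta-\mu_\theta\|_\U\le\varepsilon$ for every $\theta$, so
\[
W_0(\mu_{\hat\theta},\nu)-2\varepsilon-a\le L(\hat\mu_{\hat\theta},\hat\nu)\le L(\hat\mu_{\theta^*},\hat\nu)\le W_0(\mu_{\theta^*},\nu)+2\varepsilon+b.\qedhere
\]
\end{proof}

\subsection{Control of the estimation error}\label{sec:estimation}

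\begin{proof}[Proof of Proposition~\ref{prop:estimation}]
Let $Z_1,\dots,Z_N$ be variables of the form $\int f\,d(\hat\mu_k-\mu_k)$, with $f$ deterministic and $|f|\le b$. By Jensen's inequality and Hoeffding's lemma, for $s>0$,
\[
e^{s\,\E\max_i|Z_i|}\le\sum_{i=1}^N\E\big[e^{sZ_i}+e^{-sZ_i}\big]\le2Ne^{s^2b^2/(2n)}.
\]
Optimizing in $s$ gives
\begin{equation}\label{eq:maximal}
\E\max_i|Z_i|\le b\sqrt{2\log(2N)/n}.
\end{equation}

For $u\in\U$, put $u_{-1}=0$ and $u_j=u^{[2^j]}$ for $j\ge0$, as in Lemma~\ref{lem:rounding}. Then $\|u-u_j\|_\infty\le d\,4^{-j}$ for all $j\ge-1$. With $J=\lfloor(\log_2n)/d\rfloor$, write
\[
u=(u-u_J)+\sum_{j=0}^J(u_j-u_{j-1}).
\]
The $j$th increment is bounded by $5d\,4^{-j}$ and ranges over at most $\exp(2C_d2^{jd})$ functions. We apply \eqref{eq:maximal} at each level, with $N\le(K+1)\exp(2C_d2^{jd})$, and obtain
\[
\E\max_{0\le k\le K}\|\hat\mu_k-\mu_k\|_\U\lesssim4^{-J}+\sqrt{\frac{\log(K+1)}{n}}\;\sum_{j=0}^J2^{j(d/2-2)} .
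\]
Here $4^{-J}\le4n^{-2/d}\lesssim\mathcal{E}(n,d)$. The sum is $O(1)$ if $d<4$, $O(\log n)$ if $d=4$, and $O(n^{1/2-2/d})$ if $d>4$.
\end{proof}

\subsection{Control of the Sinkhorn output}

\begin{proof}[Proof of Proposition~\ref{prop:sinkhorn}]
Set $\Delta_\ell=W_0(\alpha,\beta)-W_\lambda^{(\ell)}(\alpha,\beta)$, and define $p_\ell$ by
\[
\lambda\log p_\ell(x,y)=\varphi_\ell(x)+\psi_\ell(y)-c(x,y).
\]
The definitions of $\psi_\ell$ and $\varphi_{\ell+1}$ read
\begin{equation}\label{eq:marginals}
\int p_\ell(x,y)\,d\alpha(x)=1,\qquad
r_\ell(x):=\int p_\ell(x,y)\,d\beta(y)=e^{(\varphi_\ell(x)-\varphi_{\ell+1}(x))/\lambda}.
\end{equation}
In particular $\int r_\ell\,d\alpha=1$.

\medskip\noindent\emph{Upper bound.}
For $y,y'\in B$, the function $x\mapsto c(x,y)-c(x,y')$ is $4$-Lipschitz. Since
\[
c(x,y)-\varphi_\ell(x)=\lambda\log\int e^{(\psi_{\ell-1}(y')+c(x,y)-c(x,y'))/\lambda}\,d\beta(y'),
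\]
the function $x\mapsto\lambda\log p_\ell(x,y)$ is $4$-Lipschitz as well. Cut $B$ into at most $m^d$ cells of diameter at most $2\sqrt d/m$. For $x$ in a cell $Q$, restricting the first integral in \eqref{eq:marginals} to $Q$ gives
\[
\alpha(Q)\,p_\ell(x,y)\,e^{-8\sqrt d/(m\lambda)}\le1 .
\]
Integrating $\lambda\log p_\ell$ against an optimal plan $\pi$ for $W_0(\alpha,\beta)$, we get
\[
-\Delta_\ell=\int\lambda\log p_\ell\,d\pi
\le\frac{8\sqrt d}{m}+\lambda\sum_{Q:\,\alpha(Q)>0}\alpha(Q)\log\frac1{\alpha(Q)}
\le\frac{8\sqrt d}{m}+d\lambda\log m .
\]
The choice $m=\lceil8/(\sqrt d\,\lambda)\rceil$ gives the upper bound.

\medskip\noindent\emph{Lower bound.}
Let $(u,v)$ be an optimal pair for $W_0(\alpha,\beta)$ with $u\in\U$. Using $p\log p\ge p-1$, then $c(x,y)\ge u(x)+v(y)$ and \eqref{eq:marginals},
\begin{align*}
0\le\iint\lambda\,p_\ell\log p_\ell\,d\alpha\,d\beta
&\le\int(\varphi_\ell-u)\,r_\ell\,d\alpha+\int(\psi_\ell-v)\,d\beta\\
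&=\int(\varphi_\ell-u)(r_\ell-1)\,d\alpha-\Delta_\ell .
\end{align*}
Because $0\le c\le4$, each of $\varphi_\ell$ and $u$ takes its values in an interval of length $4$. So $\varphi_\ell-u$ is within $4$ of a constant. As $r_\ell-1$ has mean zero under $\alpha$, it follows that
\begin{equation}\label{eq:gap}
\Delta_\ell\le4\,\|r_\ell-1\|_{L^1(\alpha)}.
\end{equation}

Next, for $\ell\ge0$, the definitions of $\psi_{\ell+1}$ and $\varphi_{\ell+1}$ give
\[
\int e^{(\psi_\ell-\psi_{\ell+1})/\lambda}\,d\beta=\iint e^{(\varphi_{\ell+1}(x)+\psi_\ell(y)-c(x,y))/\lambda}\,d\alpha(x)\,d\beta(y)=1 .
\]
By Jensen's inequality, $\int\psi_{\ell+1}\,d\beta\ge\int\psi_\ell\,d\beta$. With \eqref{eq:marginals} and Pinsker's inequality, this shows that for $\ell\ge1$,
\begin{equation}\label{eq:descent}
\Delta_\ell-\Delta_{\ell+1}\ge\int(\varphi_{\ell+1}-\varphi_\ell)\,d\alpha=-\lambda\int\log r_\ell\,d\alpha\ge\frac\lambda2\,\|r_\ell-1\|_{L^1(\alpha)}^2 .
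\end{equation}

For the first iterate, the inequalities $-\log s\ge1-s$ and $1-e^{-t}\ge t-t^2/2$ for $t\ge0$ give $\varphi_1(x)\ge\int c(x,y)\,d\beta(y)-8/\lambda$. Since $\int\psi_1\,d\beta\ge0$ and $\alpha\otimes\beta$ is a coupling, $\Delta_1\le8/\lambda$.

If $\Delta_\ell\le0$ there is nothing to prove. Otherwise $\Delta_1\ge\dots\ge\Delta_\ell>0$ by \eqref{eq:descent}. For $1\le j<\ell$, \eqref{eq:gap} and \eqref{eq:descent} then yield
\[
\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac\lambda{32}.
\]
Summing over $j$ and using $1/\Delta_1\ge\lambda/32$, we find $1/\Delta_\ell\ge\lambda\ell/32$.
\end{proof}

\end{document}
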